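# SHARP SMOOTHNESS CONDITIONS FOR DATA-DRIVEN EFFICIENT ESTIMATORS IN A PARTIALLY LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

Chen and Shiau proved that two spline estimators of the parametric component of a partially linear model remain efficient when the smoothing parameter is selected by generalized cross validation (GCV) or Mallows' $C_L$. They restricted the search, and they required $2m$ derivatives and boundary conditions of the nonparametric component $g$ and of the covariate trends $h_r$, where $m\ge2$ is the order of the penalty. We study how much smoothness is needed, for quasi-uniform designs and i.i.d. noise with more than two moments. With an unrestricted search, the partial regression estimator is efficient for every Riemann integrable, nonpolynomial $g$, provided that the $h_r$ lie in the Besov space $B^{1/2}_{2,1}$. For continuous trends this condition is necessary and sufficient for root-$n$ consistency uniformly over bounded $g$. The two-stage estimator is efficient if $g\in B^{1/2}_{2,1}$, the $h_r$ have smoothness greater than $\sqrt m$, the trend of the response is nonpolynomial and the upper end of the search tends to zero slowly. The exponent $1/2$ cannot be lowered. With two or more covariates, neither can $\sqrt m$, in the sense of uniformity over balls. No boundary conditions are used.

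*Key words and phrases.* Partially linear model, smoothing splines, partial regression, generalized cross validation, Mallows' $C_L$, Besov spaces, efficient estimators.

**1. Introduction.** In this paper we ask how much smoothness is needed to estimate $\beta\in R^d$ efficiently in the model
$$y_i=\mathbf x_i^T\beta+g(t_i)+e_i,\qquad x_{ir}=h_r(t_i)+z_{ir},\qquad 1\le i\le n,\quad 1\le r\le d,\tag{1}$$
when the smoothing parameter is selected from the same data by GCV [Craven and Wahba (1979)] or by $C_L$ [Mallows (1973)]. The points $t_i\in[0,1]$ are fixed. The errors have variance $\sigma^2$, and the vectors $(z_{i1},\dots,z_{id})$ have covariance matrix $\Sigma$. In matrix form, $\mathbf y=X\beta+\mathbf g+\mathbf e$ and $X=H+Z$.

Let $S$ be the smoother matrix of the spline minimizing $n^{-1}\sum\{y_i-f(t_i)\}^2+\lambda\int_0^1(f^{(m)})^2$, and put $M=I-S$. We consider two estimators.

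(i) The *two-stage spline smoothing estimator* of Chen and Shiau (1991) is
$$\hat\beta_0=(X^TM^3X)^{-1}X^TM^2\mathbf y.\tag{2}$$

(ii) The *partial regression estimator* of Denby (1986) and Speckman (1988) is
$$\hat\beta_1=(X^TM^2X)^{-1}X^TM^2\mathbf y.\tag{3}$$

We call an estimator *efficient* if
$$\sqrt n(\hat\beta-\beta)=n^{-1/2}\Sigma^{-1}Z^T\mathbf e+o_p(1).\tag{4}$$
Its limit law is then $N(0,\sigma^2\Sigma^{-1})$.

Rice (1986) showed that the ordinary partial spline estimator can miss the parametric rate when $\lambda$ is optimal for estimating $g$. Chen and Shiau (1994) proved that (2) and (3) are efficient when GCV or $C_L$ is minimized over $[n^{-2m/5}\log^mn,\ n^{-\delta_2}]$, where $0<\delta_2<2m/(4m+1)$. They assumed that $g$ and the $h_r$ belong to $W_2^{2m}$ and that their derivatives of orders $m,\dots,2m-1$ vanish at both endpoints. They conjectured that the boundary conditions could be dropped once a boundary correction is applied.

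Much less smoothness is known to suffice when the tuning is deterministic. For series estimators, Donald and Newey (1994) bounded the bias by the product of the approximation errors of $g$ and $h_r$. Wang, Brown and Cai (2011) obtained efficiency by differencing when the two Hölder exponents add up to more than $1/2$. Mammen and van de Geer (1997) allowed a random $\lambda$, but assumed that it obeys prescribed rates. Qiu, Luedtke and Carone (2021) proved efficiency of certain cross-validated series estimators of smooth functionals, under a condition that compares two approximation errors. None of these results shows what GCV or $C_L$ does to (2) and (3) for rough functions. The risk bounds of Li (1986) and Kneip (1994) concern the overall error of the fit, which does not determine the bias of $\hat\beta$.

Our results are stated in Section 2, for quasi-uniform designs and i.i.d. noise with more than two moments. Theorem 1 shows that smoothness $1/2$ for $g$, in the sense of $B^{1/2}_{2,1}$, and smoothness above $\sqrt m$ for the $h_r$ suffice for (2). Here the upper end of the search must tend to zero and the trend of the response must be nonpolynomial. Theorem 2 shows that (3) needs only $h_r\in B^{1/2}_{2,1}$, with $g$ Riemann integrable and nonpolynomial, and that the search may be unrestricted. Both theorems also cover the interval of Chen and Shiau when $g,h_r\in W_2^m$, so their boundary conditions can be removed without any correction. Theorems 3 and 4 show in what sense the new conditions are sharp.

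The proof does not locate the selected parameter. It rests on the fact that a minimizer of either criterion leaves little residual energy between its own scale and any finer scale. Pairing this energy with $h_r$, one scale at a time, produces the series that defines $B^{1/2}_{2,1}$. These comparisons resemble those built into the method of Lepski (1990). Our counterexamples use components of $g$ that are too small to be detected but are aligned with $h_r$. Rivoirard and Rousseau (2012) exhibited a related bias for adaptive Bayes procedures.

**2. Selection rules and main results.** We index the smoother by $k=\lambda^{-1/(2m)}\in[0,\infty]$ and write $S=S_k$, $M=M_k$ and $W=W_k=M_k^2$. The hat matrices of the two methods are
$$A_0=S+M^2X(X^TM^3X)^{-1}X^TM^2,\qquad A_1=S+MX(X^TM^2X)^{-1}X^TM^2 .$$
For either of them put $\mathrm{RSS}(k)=\|(I-A)\mathbf y\|^2$ and
$$V(k)=\frac{n^{-1}\mathrm{RSS}(k)}{(1-n^{-1}\operatorname{tr}A)^2},\qquad C_L(k)=n^{-1}\mathrm{RSS}(k)+2n^{-1}\sigma^2\operatorname{tr}A .$$
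Let $\hat k$ be any measurable minimizer of either criterion over $\lambda\in[\lambda_1,\lambda_2]\subset[0,\infty]$. The corresponding range of $k$ is denoted by $[k_-,k_+]$. The values $\lambda=0$ and $\lambda=\infty$ are included by continuity, except that $\hat\beta_0$ may be defined arbitrarily at $\lambda=0$. A hat on a matrix or vector means evaluation at $\hat k$. Every result below applies to both criteria.

Let $|f|_m=\|f^{(m)}\|_2$ and
$$\omega(f,u)=\inf_{\phi\in W_2^m}\{\|f-\phi\|_2+u^m|\phi|_m\}.$$
This is equivalent to the $L_2$ modulus of smoothness of order $m$ [DeVore and Lorentz (1993), Chapter 6]. We use two classes of continuous functions on $[0,1]$:
$$\mathcal B=\Big\{f:\sum_{j\ge0}2^{j/2}\omega(f,2^{-j})<\infty\Big\},\qquad \mathcal N^\alpha=\Big\{f:\sup_{0<u\le1}u^{-\alpha}\omega(f,u)<\infty\Big\},$$
where $1/2<\alpha\le m$. The class $\mathcal B$ is $B^{1/2}_{2,1}$, and $W_2^\alpha\subset\mathcal N^\alpha\subset\mathcal B$. The norm of $\mathcal N^\alpha$ is $\|f\|_2$ plus the displayed supremum. Let $\mathcal P$ denote the polynomials of degree less than $m$. A function is *nonpolynomial* if it is not almost everywhere equal to a member of $\mathcal P$. Set $g_0=g+\sum_r\beta_rh_r$.

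We make the following assumptions.

(A1) The rows of $Z$ are i.i.d. with mean zero and positive definite covariance $\Sigma$. The $e_i$ are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of $Z$. Both laws are fixed and have a finite moment of some order $q>2$.

(A2) $m\ge2$. The gaps $t_{i+1}-t_i$ lie between $c/n$ and $C/n$, and $t_1$ and $1-t_n$ are at most $C/n$, for fixed positive $c$ and $C$.

(A3) $n^m\lambda_2\to\infty$, where $\lambda_2=\infty$ is allowed. Moreover, either (i) $\lambda_1=0$, or (ii) $\lambda_1=o(n^{-2/3})$ and $g,h_1,\dots,h_d\in W_2^m$.

The design of Chen and Shiau (1994) satisfies (A2) when its density is bounded away from zero and infinity. Their search interval and smoothness assumptions satisfy (A3)(ii).

THEOREM 1. *Assume* (A1)–(A3) *and $\lambda_2\to0$. Let all $h_r\in\mathcal N^\alpha$ for some $\alpha\in(\sqrt m,m]$, let $g$ be Riemann integrable and let $g_0$ be nonpolynomial. Then*
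$$\sqrt n(\hat\beta_0-\beta)=n^{-1/2}\Sigma^{-1}Z^T\mathbf e+n^{-1/2}\operatorname{tr}(\hat W\hat S)\{\beta+o_p(1)\}+o_p(1).\tag{5}$$
*If also $g\in\mathcal B$, then $\hat\beta_0$ is efficient.*

THEOREM 2. *Assume* (A1)–(A3). *Let all $h_r\in\mathcal B$ and let $g$ be Riemann integrable. If $g$ is nonpolynomial, or if $\lambda_2\to0$, then $\hat\beta_1$ is efficient.*

The next theorem identifies $\mathcal B$ as the exact condition for uniform root-$n$ consistency.

THEOREM 3. *Assume* (A1) *and* (A2). *Let the $h_r$ be continuous and let $[\lambda_1,\lambda_2]=[0,\infty]$.*

(a) *If all $h_r\in\mathcal B$, then $\sqrt n(\hat\beta_1-\beta)=O_p(1)$ for every uniformly bounded sequence $g=g_n$.*

(b) *If some $h_r\notin\mathcal B$, there is a sequence $g_n\to0$ in $W_2^m$ for which $\sqrt n|\hat\beta_1-\beta|\to\infty$ in probability.*

THEOREM 4. *Assume* (A1) *and* (A2). *Take $\lambda_1=0$, with $\lambda_2=1/\log n$ for $\hat\beta_0$ and $\lambda_2=\infty$ for $\hat\beta_1$.*

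(a) *Let $g$ and the $h_r$ depend on $n$, with $g$ bounded in $W_2^m$, the $h_r$ bounded in $\mathcal N^\alpha$, and $g_0$ bounded away from $\mathcal P$ in $L_2$. If $\sqrt m<\alpha\le m$, then $\hat\beta_0$ is efficient for every such sequence. If $1/2<\alpha<\sqrt m$, $d\ge2$ and $\beta=(1,0,\dots,0)^T$, there is such a sequence for which $\sqrt n|\hat\beta_0-\beta|\to\infty$ in probability.*

(b) *Let $d=1$ and let $g$ be the indicator of $(1/2,1]$. If $h_1=g$, then $\sqrt n(\hat\beta_1-\beta)$ does not converge to $N(0,\sigma^2\Sigma^{-1})$. If $h_1=0$ and $\beta\ne0$, the same is true of $\hat\beta_0$.*

The step function in (b) lies in $W_2^s$ for every $s<1/2$, so the exponent $1/2$ is sharp even for fixed functions. The negative statements in Theorems 3(b) and 4(a) concern sequences of functions. We do not settle the case $\alpha=\sqrt m$, or whether $\sqrt m$ can be lowered when $d=1$.

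We now reduce Theorems 1 and 2 to four propositions. Boldface denotes the vector of values at the design points, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Put $K=\min(k_+,n)$ and $\delta=\hat\beta-\beta$. Define
$$\hat{\mathbf y}=\mathbf y-\hat MX\hat\beta_0\quad\text{or}\quad\hat{\mathbf y}=\mathbf y-X\hat\beta_1,$$
according to the method. In both cases the residual vector is $\hat M\hat{\mathbf y}$, and $X^T\hat W\hat{\mathbf y}=0$.

PROPOSITION 1. *Assume* (A1), (A2), *$k_-=o(n)$, $k_+\to\infty$ and*
$$\|\mathbf g\|+\|H\|=O(\sqrt n),\qquad\lim_{k\to\infty}\limsup_n\,n^{-1/2}(\|M_k\mathbf g\|+\|M_kH\|)=0,\tag{6}$$
*where the functions may depend on $n$. Then, for either method, $\hat k=o_p(n)$, $\delta=o_p(1)$ and $n^{-1}\mathrm{RSS}(\hat k)=\sigma^2+o_p(1)$. For partial regression, also $\|\hat M\mathbf g\|=o_p(\sqrt n)$.*

Condition (6) holds for Riemann integrable functions, by Lemma 2(a) below.

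PROPOSITION 2. *Under the conditions for* (5), $H^T(\hat W-W_K)\hat{\mathbf y}=o_p(\sqrt n)$.

PROPOSITION 3. *If* (5) *and its conditions hold and $g\in\mathcal B$, then $\hat k=o_p(\sqrt n)$.*

PROPOSITION 4. *Under the conditions of Theorem* 2, *$\hat k\to\infty$ in probability and $H^T(\hat W-W_K)\hat{\mathbf y}=o_p(\sqrt n)$.*

The remaining terms are handled by the following lemma.

LEMMA 1. *Assume* (A1)–(A3), *with $g$ Riemann integrable and all $h_r\in\mathcal B$. Suppose that $\hat k\to\infty$ in probability and $\hat k=o_p(n)$. Put $F=Z^T\hat W+H^TW_K$. Then:*

(a) *$n^{-1}FX$ and $n^{-1}F\hat MX$ tend to $\Sigma$ in probability;*

(b) $F(\mathbf e+\mathbf g)=Z^T\mathbf e+o_p(\sqrt n)$;

(c) $F\hat SX\beta=\operatorname{tr}(\hat W\hat S)\{\Sigma\beta+o_p(1)\}+o_p(\sqrt n)$.

PROOF OF THEOREMS 1 AND 2. The normal equation can be written as
$$F\hat{\mathbf y}=-H^T(\hat W-W_K)\hat{\mathbf y}.\tag{7}$$
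The right-hand side is $o_p(\sqrt n)$ by Proposition 2 or 4. Lemma 1 applies, by Proposition 1 together with $\lambda_2\to0$ or Proposition 4.

For partial regression, $\hat{\mathbf y}=\mathbf e+\mathbf g-X\delta$, and Lemma 1(a) and (b) give (4). For the two-stage method, $\hat{\mathbf y}=\mathbf e+\mathbf g+\hat SX\beta-\hat MX\delta$, and Lemma 1 gives (5). Since $\operatorname{tr}(\hat W\hat S)\asymp\hat k$ by (11) below, Proposition 3 completes the proof. □

**3. Technical lemmas.** Throughout, $c$ and $C$ are positive constants, and $a\asymp b$ means $cb\le a\le Cb$. Stochastic orders involving $k$ are uniform in $k$. Events whose probability tends to zero are ignored. Write $\|f\|_n=n^{-1/2}\|\mathbf f\|$ and $\kappa=\kappa(k)=\min(1+k,n)$.

We have $S_k=(I+k^{-2m}\Omega)^{-1}$, where $\mathbf f^T\Omega\mathbf f=n|f|_m^2$ for the natural spline $f$ interpolating $\mathbf f$. Let $\gamma_1,\dots,\gamma_n$ be orthonormal eigenvectors of $\Omega$, with nondecreasing eigenvalues $\rho_j$. Let $P_j$ be the projection on the first $j$ of them. The eigenvalues of $M_k$ are $w_j(k)=\rho_j/(k^{2m}+\rho_j)$, which increase with $j$ and decrease with $k$.

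Under (A2), for $\phi\in W_2^m$,
$$\rho_1=\dots=\rho_m=0,\qquad\rho_j\asymp j^{2m}\quad(m<j\le n),\tag{8}$$
$$\|\phi\|_n^2\le C(\|\phi\|_2^2+n^{-1}\|\phi\|_2\|\phi'\|_2),\qquad\|\phi\|_2\le C(\|\phi\|_n+n^{-m}|\phi|_m).\tag{9}$$
These facts are standard [see Utreras (1988)], and we recall their proofs in Section 7. By the definition of the smoothing spline,
$$\|M_k\mathbf f\|^2\le\mathbf f^TM_k\mathbf f=\min_\phi\{\|\mathbf f-\boldsymbol\phi\|^2+nk^{-2m}|\phi|_m^2\}.\tag{10}$$

Put $\mu=w_n(k)$, $N=M/\mu$ and $\tau_p=n^{-1}\operatorname{tr}N^p$ for $1\le p\le4$. From (8),
$$\operatorname{tr}S\asymp\operatorname{tr}S^2\asymp\kappa,\qquad\tau_p\asymp1,\qquad\operatorname{tr}(WS)\asymp k\quad(1\le k\le n).\tag{11}$$
Four further consequences of (8) will be used.

- $\mu\asymp1$ for $k\le n$, and $\mu,\tau_p\to1$ when $k=o(n)$.
- $M_k\ge c_LM_0$ for $k\le L$, where $M_0=I-P_m$.
- $\|(I-P_J)\mathbf f\|\le C\|M_J\mathbf f\|$ for $J\ge m$.
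- For $k\ge\varepsilon n$, the $j$th eigenvalue of $N$ is at most $C_\varepsilon\rho_jn^{-2m}$. In particular, $N\le CM_n$ for $k\ge n$.

LEMMA 2. *Assume* (A2).

(a) *If $f$ is Riemann integrable, then $\lim_{k\to\infty}\limsup_nn^{-1}\|M_k\mathbf f\|^2=0$. If $f$ is also nonpolynomial, then $\liminf_nn^{-1}\|M_0\mathbf f\|^2>0$.*

(b) *If $f\in\mathcal B$, then for all $L\ge0$,*
$$\sum_{L\le\ell\le\log_2n}2^{\ell/2}\|M_{2^\ell}\mathbf f\|\le C\sqrt n\sum_{j\ge L}2^{j/2}\omega(f,2^{-j}).$$

(c) *If $f\in\mathcal N^\alpha$, then $\|M_k\mathbf f\|\le C\sqrt n\,k^{-\alpha}$ for $1\le k\le n$, uniformly over bounded sets of $\mathcal N^\alpha$. Such sets are precompact in $C[0,1]$.*

(d) *If $f$ is the indicator of $(1/2,1]$, then $\|M_k\mathbf f\|^2\asymp n/k$ for $2\le k\le cn$.*

LEMMA 3. *Assume* (A1) *and* (A2). *Let each of $\xi,\xi'$ be $\mathbf e$ or a column of $Z$, and put $\varsigma=E\xi_1\xi_1'$. Let $\psi$ be a fixed polynomial. Let $\mathbf f$ and $a>0$ be nonrandom, possibly depending on $n$. Then:*

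(a) $\xi^TN^p\xi'=\varsigma\operatorname{tr}N^p+o_p(n)$;

(b) *if $\psi(0)=0$, then $|\xi^T\psi(S)\xi'-\varsigma\operatorname{tr}\psi(S)|\le\varepsilon\kappa+O_p(1)$ for every $\varepsilon>0$; in particular, $\xi^TS\xi=O_p(\kappa)$;*

(c) *$\xi^TN^p\mathbf f$ and $\xi^T\psi(S)\mathbf f$ are $O_p(\|\mathbf f\|)$, and $Z^TN^p\mathbf e=O_p(\sqrt n)$;*

(d) *$\sup_{k\ge a}|\xi^T\psi(S)M\mathbf f|=O_p(\|M_a\mathbf f\|)$ and $\sup_{k\le a}|Z^T(I-W)\mathbf e|=O_p(\kappa(a)^{1/2})$.*

Lemmas 2 and 3 are proved in Section 7.

Suppose that $\|\mathbf g\|+\|H\|=O(\sqrt n)$. By Lemma 3(a) and (c), the eigenvalues of $n^{-1}X^TN^pX$ lie in $[c,C]$ for all $k$. Put $U=N$ and $b=\mu\hat\beta_0$ for the two-stage method, and $U=I$ and $b=\hat\beta_1$ for partial regression, at a general $k$. Then
$$(I-A)\mathbf y=\mu N(\mathbf y-UXb),\qquad b=(X^TN^2UX)^{-1}X^TN^2\mathbf y=O_p(1).\tag{12}$$
Hence $\mathrm{RSS}(k)=O_p(n)$. Also
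$$\operatorname{tr}A-\operatorname{tr}S=\mu\operatorname{tr}\{(X^TN^2UX)^{-1}X^TN^3UX\}\in[0,d\mu].\tag{13}$$

Put $\tilde\sigma^2=\sigma^2$ for $C_L$ and $\tilde\sigma^2=n^{-1}\mathrm{RSS}(\hat k)$ for GCV.

LEMMA 4. *Assume* (A1), (A2) *and $\|\mathbf g\|+\|H\|=O(\sqrt n)$.*

(a) *For every $k\in[k_-,k_+]$, $\mathrm{RSS}(\hat k)-\mathrm{RSS}(k)\le C\tilde\sigma^2\kappa(k)$.*

(b) *For nonrandom $k_*\in[k_-,k_+]$ with $k_*=o(n)$,*
$$\mathrm{RSS}(\hat k)+2\tilde\sigma^2\operatorname{tr}\hat S\le\mathrm{RSS}(k_*)+O_p(\kappa(k_*)).$$

PROOF. For $C_L$, both claims follow from the definition, (11) and (13). For GCV, $\mathrm{RSS}(\hat k)\le nV(\hat k)\le nV(k)$ gives
$$\mathrm{RSS}(k)\ge\mathrm{RSS}(\hat k)(1-2n^{-1}\operatorname{tr}A),$$
which proves (a). For (b), use $(1-x)^{-2}\ge1+2x$ at $\hat k$, and $(1-x)^{-2}=1+O(x)$ at $k_*$. □

LEMMA 5. *Suppose that $\hat k\le K$ and that $\hat{\mathbf y}^T(\hat W-W_k)\hat{\mathbf y}\le B(k)$ for $\hat k\le k\le K$. Let $\hat k=k_0<k_1<\dots<k_I=K$, where the intermediate points are the numbers $2^\ell$, $\ell\ge0$, lying in $(\hat k,K)$. Then, for every vector $\mathbf f$,*
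$$|\mathbf f^T(\hat W-W_K)\hat{\mathbf y}|\le\sum_{i<I}\|M_{k_i}\mathbf f\|\,B(k_{i+1})^{1/2}.$$

PROOF. The matrices $D_i=W_{k_i}-W_{k_{i+1}}$ sum to $\hat W-W_K$. They satisfy $0\le D_i\le W_{k_i}$ and $D_i\le\hat W-W_{k_{i+1}}$. Apply the Cauchy–Schwarz inequality to each $\mathbf f^TD_i\hat{\mathbf y}$. □

Define $\mathbf u_k=M(\mathbf g+SH\beta)$ for the two-stage method and $\mathbf u_k=M\mathbf g$ for partial regression.

LEMMA 6. *Under the conditions of Proposition* 1, *and with $k_*$ as in Lemma* 4(b),
$$\kappa(\hat k)+\|\hat{\mathbf u}\|^2=O_p\big\{\kappa(k_*)+\|\mathbf u_{k_*}\|^2+n|\delta|^2+|\mathbf e^T\hat M\hat{\mathbf u}|\big\}.$$

Proposition 1 and Lemma 6 are proved in Section 8.

PROOF OF LEMMA 1. In case (A3)(i), $K=n$ and $\|M_KH\|\to0$ by Lemma 2(b). In case (ii), $\|M_KH\|^2+\|M_K\mathbf g\|^2\le CnK^{-2m}=o(n^{1/3})$ by Lemma 2(c). In both cases,
$$\|M_KH\|\,(1+\|M_KH\|+\|M_K\mathbf g\|)=o(\sqrt n).$$
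Together with Lemma 3(c), this makes the contribution of $H^TW_K$ negligible in all three parts.

For $Z^T\hat W$, choose nonrandom $a\to\infty$ and $a'=o(n)$ such that $P(a\le\hat k\le a')\to1$. Part (a) follows from Lemma 3(a) and (c). By Lemmas 3(d) and 2(a), the terms $Z^T(I-\hat W)\mathbf e$, $Z^T\hat W\mathbf g$ and $Z^T\hat W\hat SH$ are $o_p(\sqrt n)$. Finally, Lemma 3(b) gives $Z^T\hat W\hat SZ=\operatorname{tr}(\hat W\hat S)\Sigma+o_p(\hat k)$. □

**4. Proofs for the two-stage estimator.**

PROOF OF PROPOSITION 2. By Proposition 1, we may assume that $1\le\hat k\le K$. We first show that
$$\hat{\mathbf y}^T(\hat W-W_k)\hat{\mathbf y}=O_p(k+\|M_kH\|^2),\qquad\hat k\le k\le K.\tag{14}$$
In this step, matrices without a hat are evaluated at $k$. Put $\vartheta=\|S^{1/2}MX\|^2$. By Lemma 3(b), $\vartheta=O_p(k+\|MH\|^2)$.

The residual $\mathbf r$ at $k$ satisfies $X^TM\mathbf r=0$, and so $X^TM^2\mathbf r=-X^TMS\mathbf r$. Its projection on the columns of $M^2X$ therefore has squared length $O_p(n^{-1})\vartheta\|\mathbf r\|^2=O_p(\vartheta)$. It follows that
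$$\mathrm{RSS}(k)\le\min_{b}\|M(\mathbf y-MXb)\|^2+O_p(\vartheta)\le\|M(\hat{\mathbf y}+\Delta X\hat\beta_0)\|^2+O_p(\vartheta),$$
where $\Delta=\hat M-M$ and $\hat\beta_0$ is the estimate at $\hat k$.

Let $D=\hat W-W=\Delta(\hat M+M)$. Then $0\le\Delta\le S$ and $\Delta W\le D$, so
$$2|\hat{\mathbf y}^TW\Delta X\hat\beta_0|\le\tfrac12\hat{\mathbf y}^TD\hat{\mathbf y}+2\vartheta|\hat\beta_0|^2,\qquad\|M\Delta X\hat\beta_0\|^2\le\vartheta|\hat\beta_0|^2 .$$
Thus $\mathrm{RSS}(k)\le\hat{\mathbf y}^TW\hat{\mathbf y}+\frac12\hat{\mathbf y}^TD\hat{\mathbf y}+O_p(\vartheta)$. Since $\mathrm{RSS}(\hat k)=\hat{\mathbf y}^T\hat W\hat{\mathbf y}$, Lemma 4(a) gives (14).

In case (A3)(ii) we take $\alpha=m$, as we may. Put $K_0=\min(K,n^{1/(2\alpha+1)})$ and $E_n=K_0+nK_0^{-2\alpha}$. Then
$$E_n=o(n^{\alpha/(2m+\alpha)}).\tag{15}$$
In case (i), this is the inequality $1/(2\alpha+1)<\alpha/(2m+\alpha)$, which is equivalent to $\alpha^2>m$. In case (ii), it follows from $nK^{-2m}=o(n^{1/3})$.

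The left-hand side of (14) increases with $k$. Hence (14) and Lemma 2(c) give
$$\hat{\mathbf y}^T(\hat W-W_k)\hat{\mathbf y}=O_p(k+E_n),\qquad\hat k\le k\le K.\tag{16}$$

Next we show that $E_n^{1/2}\hat k^{-\alpha}=o_p(1)$. If $\hat k\ge K_0/2$, this quantity is at most $CE_n/\sqrt n$, which tends to zero by (15).

Suppose that $\hat k<K_0/2$. By Lemma 2(a), there is a fixed $J$ such that $Q=P_J-P_m$ satisfies $\|Q\mathbf g_0\|^2\ge cn$ for large $n$. We have
$$Q\hat{\mathbf y}=Q\mathbf g_0+Q(\mathbf e+Z\beta)-Q\hat MX\hat\beta_0 .$$
The second term is $O_p(1)$. The third is $O_p(\sqrt n\,\hat k^{-2m})=o_p(\sqrt n)$, because $\hat k\ge k_-\to\infty$. So $\|Q\hat{\mathbf y}\|^2\ge cn/2$.

For $m<j\le J$, (8) gives $w_j(\hat k)^2-w_j(2\hat k)^2\ge c\hat k^{-4m}$. Taking $k=K_0$ in (16), we obtain $n\hat k^{-4m}=O_p(E_n)$. Therefore, by (15),
$$E_n^{1/2}\hat k^{-\alpha}=O_p\{(E_n^{2m+\alpha}n^{-\alpha})^{1/(4m)}\}=o_p(1).$$

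Lemma 5, Lemma 2(c) and (16) now yield
$$H^T(\hat W-W_K)\hat{\mathbf y}=O_p(\sqrt n)\,(\hat k^{1/2-\alpha}+E_n^{1/2}\hat k^{-\alpha})=o_p(\sqrt n).\qquad□$$

PROOF OF PROPOSITION 3. By Lemma 2(b), $\|M_k\mathbf g\|^2+\|M_kH\|^2\le\epsilon(k)n/k$ for $1\le k\le n$, where $\epsilon(k)\to0$ as $k\to\infty$. Also $k_-=o(\sqrt n)$ by (A3). We can therefore choose $k_*\ge k_-$ such that
$$k_*=o(\sqrt n),\qquad\|M_{k_*}\mathbf g\|^2+\|M_{k_*}H\|^2=o(\sqrt n).$$

It suffices to work on the event $\hat k\ge k_*$, which is empty unless $k_*\le k_+$. On this event, $\mathbf e^T\hat M\hat{\mathbf u}=o_p(n^{1/4})$ by Lemma 3(d). By (5) and Proposition 1,
$$n|\delta|^2=O_p(1+\hat k^2/n)=O_p(1)+o_p(\hat k).\tag{17}$$
Lemma 6 then gives $\hat k=o_p(\sqrt n)+o_p(\hat k)$, as required. □

**5. Proofs for the partial regression estimator.**

PROOF OF PROPOSITION 4. If $\lambda_2\to0$, then $\hat k\to\infty$ trivially. If $g$ is nonpolynomial, Lemma 2(a) gives $\|M_k\mathbf g\|^2\ge c_Ln$ for all $k\le L$ and large $n$. Proposition 1 then shows that $P(\hat k\le L)\to0$ for every $L$.

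For this method, $\mathrm{RSS}(k)=\min_b\|M_k(\mathbf y-Xb)\|^2\le\hat{\mathbf y}^TW_k\hat{\mathbf y}$. Lemma 4(a) therefore gives
$$\hat{\mathbf y}^T(\hat W-W_k)\hat{\mathbf y}\le C\tilde\sigma^2\kappa(k),\qquad k\in[k_-,k_+].$$
By Lemmas 5 and 2(b), whenever $\hat k\le K$,
$$|H^T(\hat W-W_K)\hat{\mathbf y}|\le\tilde\sigma\sqrt n\,\epsilon(\hat k).\tag{18}$$
Here $\epsilon$ is a bounded function that tends to zero at infinity and depends on neither $n$ nor $g$. When $\hat k<1$, the first term in Lemma 5 is bounded using $\|H\|\le C\sqrt n$. The proposition follows from (18) and Proposition 1. □

PROOF OF THEOREM 3(a). Inequality (18), with $K=n$, uses only the boundedness of $g$. Also $\tilde\sigma^2\le\sigma^2+n^{-1}\|\mathbf e+\mathbf g\|^2=O_p(1)$, and $\|M_nH\|=O(1)$ by Lemma 2(b).

On the event $\hat k\le n$, (7), (18) and Lemma 3(c) give $FX\delta=O_p(\sqrt n)$. Here $FX=\operatorname{tr}(\hat W)\Sigma+o_p(n)$ and $\operatorname{tr}\hat W\asymp n$.

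On the event $\hat k>n$, we use
$$X^T\hat N^2X\delta=Z^T\hat N^2(\mathbf e+\mathbf g)+H^T\hat N^2(\mathbf e+\mathbf g).$$
The first term is $O_p(\sqrt n)$ by Lemma 3(c). So is the second, since $\|\hat NH\|\le C\|M_nH\|$. On both events, $\delta=O_p(n^{-1/2})$. □

PROOF OF THEOREM 3(b). Let $h=h_r\notin\mathcal B$. For $\ell\ge0$, put $Q_\ell=P_{m2^{\ell+1}}-P_{m2^\ell}$ and $a_\ell=2^{\ell/2}n^{-1/2}\|Q_\ell\mathbf h\|$. We claim that
$$\lim_{L\to\infty}\liminf_n\sum_{\ell<L}a_\ell=\infty.\tag{19}$$

Let $f_\ell$ be the natural spline interpolating $Q_\ell\mathbf h$. By (8) and (9), $|f_\ell|_m\le C2^{\ell m}\|f_\ell\|_n$ and $\|f_\ell\|_2\le C\|f_\ell\|_n$. Hence
$$\omega(f_\ell,2^{-j})\le C\|f_\ell\|_n\min(1,2^{(\ell-j)m}).$$
Let $h^L$ be the natural spline interpolating $P_{m2^L}\mathbf h$. It equals $\sum_{\ell<L}f_\ell$ plus a member of $\mathcal P$. So, for every $J$,
$$\sum_{j\le J}2^{j/2}\omega(h,2^{-j})\le C\sum_{\ell<L}a_\ell+C2^{J/2}\|h-h^L\|_2 .$$

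By Lemma 2(a), $\lim_L\limsup_n\|h-h^L\|_n=0$. The same holds in $L_2$. To see this, take a smooth $\phi$ uniformly close to $h$ and apply the second inequality of (9) to $\phi-h^L$, noting that $|h^L|_m\le C2^{Lm}$. Letting $n$, then $L$, then $J$ tend to infinity proves (19).

Choose $L_n\to\infty$ with $2^{(m+1)L_n}=o(\sqrt n)$. For a constant $\eta\in(0,1)$ to be fixed, let $g_n$ be the natural spline interpolating
$$\mathbf g=\eta\sum_{\ell<L_n}2^{\ell/2}\frac{Q_\ell\mathbf h}{\|Q_\ell\mathbf h\|},$$
where terms with $Q_\ell\mathbf h=0$ are omitted. Then $g_n\to0$ in $W_2^m$, and Proposition 1 applies. By (8),
$$\mathbf g^TS\mathbf g\le C\eta^2\sum_{\ell<L_n}2^\ell\min\{1,(k2^{-\ell})^{2m}\}\le C\eta^2\kappa .$$

Put $\mathbf v=\mathbf e+\mathbf g$. We have $\mathrm{RSS}(0)\le\|\mathbf v\|^2$ and $\mathrm{RSS}(\hat k)=\mathbf v^T\hat W\mathbf v-\delta^TX^T\hat WX\delta$. Lemma 4(b) with $k_*=0$ gives
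$$2\tilde\sigma^2\operatorname{tr}\hat S\le\mathbf v^T(I-\hat W)\mathbf v+O_p(1+n|\delta|^2).$$
Since $0\le I-\hat W\le2\hat S$, Lemma 3(b) gives
$$\begin{aligned}\mathbf v^T(I-\hat W)\mathbf v&\le(1+\eta)\mathbf e^T(I-\hat W)\mathbf e+2(1+\eta^{-1})\mathbf g^T\hat S\mathbf g\\&\le\sigma^2(2\operatorname{tr}\hat S-\operatorname{tr}\hat S^2)+C\eta\kappa(\hat k)+O_p(1),\end{aligned}$$
with $C$ independent of $\eta$. Recall that $\tilde\sigma^2\to\sigma^2$ and $\operatorname{tr}\hat S^2\ge c\kappa(\hat k)$. Fixing $\eta$ small, we obtain $\kappa(\hat k)=O_p(1+n|\delta|^2)$.

Now fix $C_0$ and consider the event $\sqrt n|\delta|\le C_0$. On it, $\hat k=O_p(1)$. Also, by Lemma 3(c), the $r$th normal equation gives
$$\mathbf h^T\hat W\mathbf g=\mathbf x_r^T\hat WX\delta-\mathbf h^T\hat W\mathbf e-\mathbf z_r^T\hat W(\mathbf e+\mathbf g)=O_p(\sqrt n),$$
where $\mathbf x_r$ and $\mathbf z_r$ are the $r$th columns of $X$ and $Z$. But if $\hat k\le L$, then
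$$\mathbf h^T\hat W\mathbf g\ge c_L\eta\sqrt n\sum_{\ell<L_n}a_\ell,$$
and the sum tends to infinity by (19). The probability of the event must therefore tend to zero. □

**6. Proof of Theorem 4.**

PROOF OF PART (a). Let $\alpha>\sqrt m$. By Lemma 2(c), we may pass to subsequences along which $g$ and the $h_r$ converge uniformly. The limit of $g_0$ is nonpolynomial, so Lemma 2(a) holds along the subsequence. The bounds in Lemma 2(b) and (c) are uniform over the given sets. The proof of Theorem 1 uses the functions only through these statements, and so it applies unchanged.

Let $1/2<\alpha<\sqrt m$. Then
$$\frac1{4m+1}<\frac{\alpha}{2m+\alpha}<\frac1{2\alpha+1}<\frac12 .$$
Choose $\nu$ strictly between the two middle numbers, and put
$$R=n^\nu,\qquad j_0=\lfloor(n/R)^{1/(4m)}\rfloor,\qquad j_1=\lfloor(n/R)^{1/(2m+\alpha)}\rfloor .$$
Then $j_0\to\infty$, $j_0=o(j_1)$, $j_0=o(R)$ and
$$nj_0^{-4m}\asymp R\asymp nj_1^{-2\alpha}(j_0/j_1)^{4m}.$$

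Let $\mathcal J$ be the set of numbers $2^ij_1\le n$, $i\ge0$. Take $h_r=0$ for $r>2$, and let $g$, $h_1$ and $h_2$ be the natural splines interpolating
$$\mathbf g=\sqrt n\,\gamma_{m+1}+\sqrt R\,\gamma_{j_0},\qquad\mathbf h_1=\sqrt n\sum_{j\in\mathcal J}j^{-\alpha}\gamma_j,\qquad\mathbf h_2=\sqrt n\,j_0^{-\alpha}\gamma_{j_0}.$$
By (8) and (9), the interpolant $\phi_j$ of $\sqrt n\gamma_j$ has $\|\phi_j\|_2\le C$ and $|\phi_j|_m\le Cj^m$. Thus $\omega(\phi_j,u)\le C\min\{1,(ju)^m\}$. It follows that $h_1$ and $h_2$ are bounded in $\mathcal N^\alpha$ and that $g$ is bounded in $W_2^m$. Since $\|M_0\mathbf g_0\|^2\ge n$, precompactness shows that $g_0$ stays away from $\mathcal P$ in $L_2$. Condition (6) holds by Lemma 2(c).

By orthogonality,
$$\|\mathbf u_k\|^2=nw_{m+1}^2+Rw_{j_0}^2+n\sum_{j\in\mathcal J}j^{-2\alpha}w_j^2(1-w_j)^2 .$$
This gives $\kappa(j_0)+\|\mathbf u_{j_0}\|^2\le CR$. Keeping one term of the sum, it also gives
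$$\kappa(k)+\|\mathbf u_k\|^2\ge\begin{cases}cR(k/j_0)^{4m},&j_0\le k\le j_1,\\ c(k+nk^{-2\alpha})\ge cn^{1/(2\alpha+1)},&j_1\le k\le n.\end{cases}\tag{20}$$

All the vectors $M_k\mathbf u_k$ lie in one nonrandom subspace of dimension $O(\log n)$. Hence $\mathbf e^T\hat M\hat{\mathbf u}=O_p(\sqrt{\log n})\|\hat{\mathbf u}\|$. On the event $\sqrt n|\delta|\le C_0$, Lemma 6 with $k_*=j_0$ gives $\kappa(\hat k)+\|\hat{\mathbf u}\|^2=O_p(R)$. By (20), $\hat k=O_p(j_0)$ on this event, so $w_{j_0}(\hat k)^{-1}=O_p(1)$.

Consider the second coordinate of the normal equation
$$X^T\hat M^3X\delta=X^T\hat W(\mathbf e+\mathbf g+\hat SX\beta).$$
On the same event, its left-hand side is $O_p(\sqrt n)$. The term $\mathbf z_2^T\hat W\hat S\mathbf z_1$ is $O_p(\kappa(\hat k))=O_p(\sqrt n)$. Every other term containing $Z$ or $\mathbf e$ is $O_p(\sqrt n)$ by Lemma 3(c). What remains is
$$\mathbf h_2^T\hat W(\mathbf g+\hat S\mathbf h_1)=\sqrt n\,R^{1/2}j_0^{-\alpha}w_{j_0}(\hat k)^2 .$$
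Since $\nu>\alpha/(2m+\alpha)$, we have $R^{1/2}j_0^{-\alpha}\to\infty$. The probability of the event therefore tends to zero. □

PROOF OF PART (b). In both cases Proposition 1 applies, and $\hat k\to\infty$ as in the proof of Proposition 4. Also $\hat{\mathbf u}=\hat M\mathbf g$. Lemma 2(d) gives $\|\hat{\mathbf u}\|^2\asymp n/\hat k$, and Lemma 3(c) gives $\mathbf e^T\hat M\hat{\mathbf u}=O_p(\sqrt n)$. Lemma 6 with $k_*=\sqrt n$ yields
$$\hat k+n/\hat k=O_p(\sqrt n+n|\delta|^2).\tag{21}$$

For partial regression with $h_1=g$, the normal equation and Lemma 3 give
$$\sqrt n\,\delta=n^{-1/2}\Sigma^{-1}Z^T\mathbf e+\{\Sigma^{-1}+o_p(1)\}n^{-1/2}\|\hat M\mathbf g\|^2+o_p(1).$$
On the event $\hat k\ge\sqrt n$, this shows that $n|\delta|^2=O_p(1)$. By (21), $\hat k=O_p(\sqrt n)$. The middle term is therefore positive and bounded away from zero in probability.

For the two-stage method with $h_1=0$, (5) and (17) hold. Then (21) gives $n/\hat k=O_p(\sqrt n)$. So the middle term of (5) has the sign of $\beta$ and is bounded away from zero in probability.

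In each case the leading term converges to $N(0,\sigma^2\Sigma^{-1})$, and $E\arctan(\sqrt n\,\delta)$ stays away from zero. This excludes a centered normal limit. □

**7. Proofs of Lemmas 2 and 3.** We begin with (8) and (9). For the first inequality of (9), attach to the $t_i$ disjoint intervals $I_i$ of length $c'/n$, and sum the bounds
$$\phi(t_i)^2\le(n/c')\int_{I_i}\phi^2+2\int_{I_i}|\phi\phi'| .$$
For the second, cover $[0,1]$, with bounded overlap, by intervals of length $O(1/n)$ that contain $m$ design points each. On each interval, compare $\phi$ with its Lagrange interpolant.

The upper bound in (8) follows from the min–max principle. For $j\le cn$, use the span of $j$ disjoint smooth bumps of width $1/j$. For larger $j$, use $n$ bumps of width $c/n$ centered at the design points.

For the lower bound, take $J$ with $mJ<n$. Consider the natural splines orthogonal to $\mathcal P$ on each of $J$ equal subintervals, which imposes $mJ$ constraints. Poincaré's inequality and (9) give $\|\phi\|_n\le CJ^{-m}|\phi|_m$ for these splines. Hence $\rho_{mJ+1}\ge cJ^{2m}$.

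PROOF OF LEMMA 2. (a) Given $\varepsilon>0$, choose smooth functions $\phi\le f\le\bar\phi$ with $\|\bar\phi-\phi\|_2\le\varepsilon$. By (9), $\limsup_n\|f-\phi\|_n\le C\varepsilon$, and (10) gives the first claim.

Suppose that $\|f-p_n\|_n\to0$ along a subsequence, with $p_n\in\mathcal P$. By (9), $\|\phi-p_n\|_2\le C\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, $f$ is at $L_2$ distance zero from $\mathcal P$. This proves the second claim.

(b) and (c) Put $\omega_j=\omega(f,2^{-j})$. Choose $\phi_j$ with $\|f-\phi_j\|_2+2^{-jm}|\phi_j|_m\le2\omega_j$, and let $d_j=\phi_{j+1}-\phi_j$. Then $\|d_j\|_2\le C\omega_j$ and $|d_j|_m\le C2^{jm}\omega_j$. The interpolation inequality for derivatives gives $\|d_j'\|_2\le C2^j\omega_j$. Hence, using (9) for the second bound,
$$\|d_j\|_\infty\le C2^{j/2}\omega_j,\qquad\|d_j\|_n\le C\omega_j(1+2^j/n)^{1/2}.$$
So $\phi_j\to f$ uniformly. The convergence is uniform over bounded sets of $\mathcal N^\alpha$, which proves their precompactness.

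Taking $\phi=\phi_\ell$ in (10), we get
$$\|M_{2^\ell}\mathbf f\|\le C\sqrt n\sum_{j\ge\ell}\omega_j(1+2^j/n)^{1/2}.$$
This gives (c). For (b), multiply by $2^{\ell/2}$, sum over $\ell$, and use $(1+2^j/n)\min(2^j,n)\le2^{j+1}$.

(d) Smoothing the jump over an interval of length $1/k$ shows, by (10), that $\mathbf f^TM_k\mathbf f\le Cn/k$.

For the reverse bound, consider the interval $[1/2-1/k,1/2+1/k]$. There, any $\phi$ is uniformly within $Ck^{1/2-m}|\phi|_m$ of a member of $\mathcal P$. For $k\le cn$, the values of $f$ at the design points in this interval are at Euclidean distance at least $c(n/k)^{1/2}$ from those of every member of $\mathcal P$. This follows by rescaling and applying (9) on each half of the interval. Thus
$$c(n/k)^{1/2}\le\|\mathbf f-\boldsymbol\phi\|+C\sqrt n\,k^{-m}|\phi|_m,$$
and so $\mathbf f^TM_k\mathbf f\asymp n/k$.

Concavity of $x/(1+x)$ gives $M_{ak}\le M_k^2+a^{-2m}M_k$ for $a\ge1$. Therefore $\|M_k\mathbf f\|^2\ge(ca^{-1}-Ca^{-2m})n/k$, and it remains to fix $a$ large. □

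PROOF OF LEMMA 3. We may assume that $q\le4$. We first prove that, for every $\varepsilon>0$,
$$\max_{j\le n}\{|\xi^TP_j\xi'-\varsigma j|-\varepsilon j\}\le O_p(1),\tag{22}$$
and that
$$\max_{j\le n}|\xi^TP_j\mathbf f|=O_p(\|\mathbf f\|).\tag{23}$$

For (22), polarization reduces the claim to the case $\xi=\xi'$, with i.i.d. centered coordinates having $q$ moments. The diagonal part of $\xi^TP_j\xi-\varsigma j$ has absolute moment of order $q/2$ at most $C\sum_i(P_j)_{ii}^{q/2}\le Cj$, by the inequality of von Bahr and Esseen (1965). The off-diagonal part has variance at most $2\varsigma^2j$. Hence
$$P(|\xi^TP_j\xi-\varsigma j|>\varepsilon j)\le C_\varepsilon j^{1-q/2}.$$
These bounds are summable along the grid $j=\lceil(1+\varepsilon)^i\rceil$, truncated at $n$. Since $\xi^TP_j\xi$ increases with $j$, the deviation is at most $C\varepsilon j$ for all $j$ beyond a fixed index, outside an event of arbitrarily small probability. The finitely many earlier terms are $O_p(1)$. This proves (22).

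For (23), we use Theorem 1 of Móricz (1976). Suppose that $b_l\ge0$, $q>2$ and
$$E\Big|\sum_{i<l\le j}Y_l\Big|^q\le\Big(\sum_{i<l\le j}b_l\Big)^{q/2}\quad\text{for all }i<j.$$
The theorem states that $E\max_j|\sum_{l\le j}Y_l|^q\le C_q(\sum_lb_l)^{q/2}$. The Marcinkiewicz–Zygmund inequality gives $E|\xi^T(P_j-P_i)\mathbf f|^q\le C\|(P_j-P_i)\mathbf f\|^q$. So the theorem applies with $Y_l=(\xi^T\gamma_l)(\gamma_l^T\mathbf f)$ and $b_l=C(\gamma_l^T\mathbf f)^2$.

A matrix $G=\sum_jG_j\gamma_j\gamma_j^T$ can be written as $\sum_j(G_j-G_{j+1})P_j$, with $G_{n+1}=0$. The sum $\sum_j|G_j-G_{j+1}|$ is bounded uniformly in $k$ and $n$ for $N^p$ and for $\psi(S)$. The same is true of their products with any matrix of this form whose eigenvalues are monotone and lie in $[0,1]$. Thus (a) follows from (22), and (c) follows from (23), conditioning on $\mathbf e$ for the last claim.

For (b), let $s_j=1-w_j$ and $s_{n+1}=0$. Use (22), together with
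$$|\psi(s_j)-\psi(s_{j+1})|\le C(s_j-s_{j+1}),\qquad\sum_jj(s_j-s_{j+1})=\operatorname{tr}S .$$

For (d), note that $M_k=GM_a$ when $k\ge a$, and $S_k=GS_a$ when $k\le a$. In each case $G$ has monotone eigenvalues in $[0,1]$. Apply (23) to $M_a\mathbf f$, and conditionally to $S_a\mathbf e$. In the latter case use $I-W=(2I-S)S$ and $\|S_a\mathbf e\|^2=O_p(\kappa(a))$. □

**8. Proofs of Proposition 1 and Lemma 6.**

PROOF OF PROPOSITION 1. By (12) and Lemma 3(a) and (c), uniformly in $k$,
$$\frac{\mathrm{RSS}(k)}{n\mu^2}=\sigma^2\tau_2+\frac{\|N(Z\beta-UZb)\|^2}{n}+\frac{\|N(\mathbf g+H\beta-UHb)\|^2}{n}+o_p(1).\tag{24}$$
By (13), $1-n^{-1}\operatorname{tr}A=\mu\{\tau_1+O(1/n)\}$. Therefore
$$V(k)\ge\sigma^2\tau_2/\tau_1^2+o_p(1),\qquad C_L(k)\ge\sigma^2(1+n^{-1}\operatorname{tr}S^2)+o_p(1).$$

Let $k\ge\varepsilon n$. Then $\operatorname{tr}S^2\ge c_\varepsilon n$. Moreover, the $j$th eigenvalue of $N$ is at most $C_\varepsilon(j/n)^{2m}$, so a fixed fraction of these eigenvalues lie below $\tau_1/2$. This gives $\tau_2/\tau_1^2\ge1+c_\varepsilon$. Both criteria thus exceed $\sigma^2+c_\varepsilon$ throughout the range $k\ge\varepsilon n$.

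Write $\delta_k$ for the estimation error at $k$. At any possibly random $k=o_p(n)$, (24) and Lemma 3(a) show that $n^{-1}\mathrm{RSS}(k)$ and both criteria equal
$$\sigma^2+\delta_k^T\Sigma\delta_k+n^{-1}\|N(\mathbf g+H\beta-UHb)\|^2+o_p(1).\tag{25}$$

Choose a nonrandom $k_*\in[k_-,k_+]$ with $k_*\to\infty$ and $k_*=o(n)$. At $k_*$, the third term of (25) tends to zero by (6). Also
$$|\delta_{k_*}|=O_p(n^{-1})\{|X^TW\mathbf e|+\sqrt n(\|M\mathbf g\|+\|MH\|+\|SZ\|)\}=o_p(1).$$
So the criterion at $k_*$ tends to $\sigma^2$, which forces $\hat k=o_p(n)$.

We may now apply (25) at $\hat k$, where both of its nonnegative terms must tend to zero. For partial regression this gives $\|\hat M(\mathbf g-H\delta)\|=o_p(\sqrt n)$ with $\delta=o_p(1)$, and the last claim follows. □

PROOF OF LEMMA 6. Let $k\le n$. For the two-stage method put $\zeta=\mathbf u_k+MSZ\beta$, and for partial regression put $\zeta=\mathbf u_k$. In both cases put $\mathbf v=M\mathbf e+\zeta$. The residual is $\mathbf v-M^2X\delta_k$ or $\mathbf v-MX\delta_k$, respectively, and it is orthogonal to the columns of $MX$. Hence $|X^TM\mathbf v|\asymp n|\delta_k|$.

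Furthermore, $X^TM^2\mathbf v=X^TM\mathbf v-X^TMS\mathbf v$, and $\|S\mathbf v\|\le O_p(\kappa^{1/2})+\|\zeta\|$. Expanding the square, we find that for every $\varepsilon>0$,
$$|\mathrm{RSS}(k)-\|\mathbf v\|^2|\le\varepsilon(\kappa+\|\zeta\|^2)+O_p(n|\delta_k|^2).\tag{26}$$
Note also that $\|\zeta-\mathbf u_k\|^2=O_p(\kappa)$, by Lemma 3(b).

At $k_*$, Lemma 3(c) gives $n|\delta_{k_*}|^2=O_p(1+\|\zeta\|^2)$. Since $\zeta$ is independent of $\mathbf e$, we also have $\mathbf e^TM\zeta=O_p(\|\zeta\|)$. By (26),
$$\mathrm{RSS}(k_*)\le\|\mathbf e\|^2+O_p\{\kappa(k_*)+\|\mathbf u_{k_*}\|^2\}.$$

At $\hat k$, apply Lemma 3(b) to $\mathbf e^T(I-\hat W)\mathbf e$ and to $\mathbf e^T\hat W\hat SZ\beta$. Then (26) gives
$$\begin{aligned}\mathrm{RSS}(\hat k)\ge{}&\|\mathbf e\|^2-\sigma^2(2\operatorname{tr}\hat S-\operatorname{tr}\hat S^2)+(1-\varepsilon)\|\zeta\|^2\\&-C\varepsilon\kappa(\hat k)-2|\mathbf e^T\hat M\hat{\mathbf u}|-O_p(1+n|\delta|^2).\end{aligned}$$

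Insert the last two bounds in Lemma 4(b), and use $\tilde\sigma^2\to\sigma^2$ and $\operatorname{tr}\hat S^2\ge c\kappa(\hat k)$. For small $\varepsilon$, this gives the stated bound for $\kappa(\hat k)+\|\zeta\|^2$. Since $\|\hat{\mathbf u}\|^2\le2\|\zeta\|^2+O_p(\kappa(\hat k))$, the lemma follows. □
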